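# Learning Density Ratios and Velocity Fields near a Manifold with Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle methods for implicit generative learning move samples along the gradient of an estimated density ratio. For data near a $d$-dimensional manifold, Gao, Huang, Jiao and Liu bounded the squared error of a ReLU estimate of a Lipschitz ratio by $n^{-2/(2+\mathcal M)}$, with $\mathcal M\gg d$. Their bound does not control the gradient. We construct one ReLU network that estimates a $\beta$-Hölder ratio and its gradient, with no smoothness or lower bound assumed for the densities. On thin tubes, the ratio is estimated at rate $n^{-2\beta/(2\beta+d)}$ and its tangential gradient at rate $n^{-\min\{2(\beta-1)/(2\beta+d),\,1/3\}}$. We also determine the rate for the full gradient as a function of the tube width $\epsilon$: consistent estimation is possible exactly when $n\epsilon^2\to\infty$. The full gradient, and the tangential gradient when $\beta>2$, may use polynomially many simulated particles. The lower bounds match up to constants, apart from one logarithm in two critical cases.

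## 1 Introduction

An implicit generative model transforms a simple reference distribution into a target $\nu$ on $\mathbb R^m$. Gao, Huang, Jiao and Liu [7] build the transformation from forward Euler steps of the gradient flow of an $f$-divergence. If the particles currently have law $\mu$ and $r=d\mu/d\nu$, they move with velocity $\mathbf v=-f''(r)\nabla r$.

The statistical guarantee for this method is Theorem 2.3 of [7]. It assumes that $r$ is bounded and Lipschitz and that the data lie in a thin tube around a manifold of dimension $d$. It states that a least-squares ReLU estimator has squared $L^2(\nu)$ error $O(n^{-2/(2+\mathcal M)})$, where $\mathcal M\gg d$ is the dimension of a random projection. Later bounds for deep density-ratio estimators [18, 21] cover higher smoothness. They carry logarithmic factors and also concern the values of $r$. Optimal rates for $\nabla r$ are known in the full-dimensional case under a local lower bound on the density [9].

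In this paper we strengthen the theorem of [7] in two ways. First, we replace $\mathcal M$ by $d$, for every smoothness $\beta\ge1$ and without a logarithm. Second, and mainly, we obtain optimal bounds for the gradient of the same network, assuming only an upper bound on the density of $\nu$. The gradient shows three effects that the ratio does not.

- Its squared error cannot decay faster than $n^{-1/3}$, however smooth $r$ is.
- Its normal component has effective sample size $n\epsilon^2$, so a very thin tube makes the problem harder.
- In some dimensions, its optimal rate requires many more particles than data points.

Our estimator is not the least-squares minimizer of [7]. Its coefficients come from optimal recovery of Taylor polynomials, and it does not need to know the manifold.

## 2 Notation, background and theory

Fix $\beta\ge1$ and let $k=\lceil\beta\rceil-1$. For $g:\mathbb R^m\to\mathbb R$, let $\|g\|_\beta$ be the largest of the sup norms of its partial derivatives of order at most $k$ and the $(\beta-k)$-Hölder seminorms of those of order $k$. Write $T_vg$ for the Taylor polynomial of degree $k$ at $v$. The space $\mathcal P_k$ of such polynomials has dimension $K$. The size of a network is its number of nonzero weights.

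Constants $C,c>0$ may depend on $\beta$, $m$ and the quantities $\mathfrak M,L,b,A$ introduced below. They never depend on $n$, $N$ or $\epsilon$.

### 2.1 Density ratios near a manifold

Let $\mathfrak M$ be a compact subset, with nonempty relative interior, of a smooth embedded $d$-dimensional submanifold of $\mathbb R^m$, where $1\le d\le m$. Let $\mathfrak M_\epsilon$ be its closed $\epsilon$-neighborhood. Throughout, $0<\epsilon\le\epsilon_0$ for a small constant $\epsilon_0=\epsilon_0(\mathfrak M)$. Let $\Pi=\Pi_x$ be the orthogonal projection onto the tangent space at a measurably chosen point of $\mathfrak M$ nearest to $x$.

We observe independent data $X_1,\dots,X_n\sim\nu$ and particles $Y_1,\dots,Y_N\sim\mu$, with $N\ge n\ge3$. We use two assumptions.

**(A1)** We have $\nu(\mathfrak M_\epsilon)=1$ and $d\mu=r\,d\nu$, where $r:\mathbb R^m\to[0,\infty)$ satisfies $\|r\|_\beta\le L$ and $r+n/N\ge b>0$.

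**(A2)** The measure $\nu$ has a Lebesgue density bounded by $A\epsilon^{d-m}$.

When $N=n$, the last condition in (A1) always holds with $b=1$. A bounded nonnegative Lipschitz function extends to one on $\mathbb R^m$, so the setting of [7] is covered by (A1) with $\beta=1$ and $N=n$. Assumption (A2) says that $\nu$ is at most a constant multiple of the uniform law on the tube. Under (A2), the pair $(\nu,\mu)$ determines $\nabla r$ almost everywhere with respect to $\nu$.

The tube can be covered by $C\mathcal N(a)$ cubes of side $a\le1$, where
$$\mathcal N(a)=a^{-d}\max\{1,\epsilon/a\}^{m-d}.$$
Let $h$ solve $nh^{2\beta}=\mathcal N(h)$, that is,
$$h=\max\big\{n^{-1/(2\beta+d)},\ (\epsilon^{m-d}/n)^{1/(2\beta+m)}\big\}.$$

### 2.2 Deep density-ratio fitting by optimal recovery

We first pool and label the samples, as in the classification approach to density ratios [14]. Put $\kappa=n/(2N)$ and draw independent Bernoulli$(\kappa)$ variables $\chi_1,\dots,\chi_N$. Let $Z_i$ be the next unused data point if $\chi_i=1$, and the next unused particle otherwise. Set $\xi_i=\chi_i/\kappa$.

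If $\sum_i\chi_i>n$, we output the zero network. This event has probability at most $e^{-n/6}$ and adds at most $Ce^{-n/6}$ to each risk. We therefore analyze the procedure as if the data never ran out. The pairs $(Z_i,\xi_i)$ are then i.i.d., with $Z_i\sim\rho=\kappa\nu+(1-\kappa)\mu$ and
$$\mathbb E[\xi_i\mid Z_i]=\eta(Z_i),\qquad \eta=\frac1{\kappa+(1-\kappa)r},\qquad \operatorname{Var}(\xi_i\mid Z_i)\le\frac{4N}{bn}. \tag{1}$$
By (A1), $1/L\le\eta\le2/b$, $\|\eta\|_\beta\le C$ and $c\nu\le\rho\le C\nu$.

Let $\Theta(u)$ be $(1/u-\kappa)/(1-\kappa)$ times a fixed smooth cutoff that has compact support in $(0,\infty)$ and equals one on $[1/L,2/b]$. Then $r=\Theta\circ\eta$.

Identify a function with its vector of values at $Z=(Z_i)$. Write $\langle w,z\rangle_N=N^{-1}\sum_iw_iz_i$, with norm $\|\cdot\|_N$. The perturbations that the labels cannot reliably detect form the set
$$\mathcal G=\{g:\ \|g\|_\beta\le1,\ \|g\|_N^2\le1/n\}.$$

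**Lemma 2.1.** *For each $v\in\mathbb R^m$, one can choose, measurably in $Z$, a basis $P_1,\dots,P_K$ of $\mathcal P_k$ contained in $T_v\mathcal G$ and vectors $w_1,\dots,w_K\in\mathbb R^N$ such that*
$$\|w_j\|_N^2\le4n,\qquad |\pi_j(T_vg)-\langle w_j,g\rangle_N|\le2\|g\|_\beta\quad\text{for all }g. \tag{2}$$
*Here $\pi_j$ is the $j$th coordinate in this basis.*

Define $\widehat P_v=\sum_j\langle w_j,\xi\rangle_NP_j$. Let $U$ be the union of the half-open cubes of the grid $h\mathbb Z^m$ that contain some $Z_i$, and let $V$ be the set of their vertices. Put
$$\widehat\eta=\sum_{v\in V}\psi_v\widehat P_v,\qquad \psi_v(x)=\prod_{i=1}^m\big(1-|x_i-v_i|/h\big)_+ .$$

**Lemma 2.2.** *There are explicit ReLU networks $\eta_\phi$ and $\Theta_\phi$, of depth at most $C\log N$ and size at most $C\mathcal N(h)\log N$, such that*
$$\|\eta_\phi-\widehat\eta\|_{W^{1,\infty}(\mathbb R^m)}+\|\Theta_\phi-\Theta\|_{W^{1,\infty}(\mathbb R)}\le Ch^\beta .$$

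Our estimator is the ReLU network $\widehat R_\phi=\Theta_\phi\circ\eta_\phi$. The set $\mathcal G$ controls its error at each point and in each direction.

**Proposition 2.1.** *Assume (A1), and let*
$$e(x)=\sup_{g\in\mathcal G}g(x)^2+h^{2\beta}+\mathbf 1\{x\notin U\}.$$
*Then $\mathbb E[(\widehat R_\phi-r)^2(x)\mid Z]\le Ce(x)$ for every $x$. If $\beta>1$, then for almost every $x$ and every orthogonal projection $H$,*
$$\mathbb E\big[|H\nabla(\widehat R_\phi-r)(x)|^2\mid Z\big]\le C\sup_{g\in\mathcal G}|H\nabla g(x)|^2+Ch^{-2}e(x).$$

### 2.3 Estimation error

For $\beta>1$, define
$$\Delta_{\rm tan}=h^{2\beta-2}+n^{-1/3},\qquad \Delta_{\rm full}=h^{2\beta-2}+(1+n\epsilon^2)^{-\gamma},\qquad \gamma=\min\Big\{\frac{2\beta-2}{2\beta-2+d},\frac13\Big\}.$$

**Theorem 2.1.** *Assume (A1). In (ii) and (iii), assume also (A2) and $\beta>1$.*

*(i) The ratio satisfies*
$$\mathbb E\|\widehat R_\phi-r\|_{L^2(\nu)}^2\le Ch^{2\beta}.$$

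*(ii) If $\beta\le2$, or if $N\ge\Delta_{\rm tan}^{-1}\,\mathcal N(\Delta_{\rm tan}^{1/\beta})\log n$, then*
$$\mathbb E\|\Pi\nabla(\widehat R_\phi-r)\|_{L^2(\nu)}^2\le C\Delta_{\rm tan}.$$

*(iii) If $d<m$ and $N\ge\Delta_{\rm full}^{-1}\,\mathcal N((\epsilon\Delta_{\rm full})^{1/\beta})\log n$, then*
$$\mathbb E\|\nabla(\widehat R_\phi-r)\|_{L^2(\nu)}^2\le C\Delta_{\rm full}.$$

*There are two exceptions, both with $\beta>2$ and $d<m$. The bound in (ii) has an extra factor $\log n$ if $d=4\beta-6$, and the bound in (iii) has one if $d=4\beta-4$.*

**Theorem 2.2.** *Let $L\ge2$ and $b\le1/2$, and let $A$ exceed a constant depending on $\mathfrak M$. For every $N\ge n$, the minimax squared $L^2(\nu)$ risk over (A1) and (A2) is at least $ch^{2\beta}$ for $r$. If $\beta>1$, it is at least $c\Delta_{\rm tan}$ for $\Pi\nabla r$ and, when $d<m$, at least $c\Delta_{\rm full}$ for $\nabla r$. These bounds hold even if $\mu$ is known.*

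*If $\mu$ is unknown, $\beta>1$ and $d\ge2$, the minimax risk for $\Pi\nabla r$ is also at least*
$$c\,(nN)^{-\beta/(4\beta+d-1)}. \tag{3}$$

**Comparison with [7].** For $\beta=1$, $N=n$ and $\epsilon\le n^{-1/(2+d)}$, part (i) gives $n^{-2/(2+d)}$ in place of $n^{-2/(2+\mathcal M)}$. By Theorem 2.2, this rate is optimal. For $d<m$, it cannot hold on tubes of a larger order of width.

**The tangential gradient.** If $\epsilon\le n^{-1/(2\beta+d)}$, then
$$\Delta_{\rm tan}\asymp n^{-\min\{2(\beta-1)/(2\beta+d),\,1/3\}}.$$
The same formula holds when $d=m$, where $\Pi$ is the identity. The exponent $1/3$ comes from mass $\theta$ placed on a slab of width $\theta$. A linear perturbation across the slab has squared norm of order $\theta^3$, while its gradient has squared norm of order $\theta$. Taking $\theta^3=h^{2\beta}$ also shows that, for $\beta>3/2$, part (ii) cannot be deduced from part (i), even for a smooth estimator.

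**The full gradient.** For example, if $\beta=2$ and $4\le d<m$, then
$$\Delta_{\rm full}\asymp(1+n\epsilon^2)^{-2/(d+2)}+(\epsilon^{m-d}/n)^{2/(m+4)}.$$
This is smallest at $\epsilon\asymp n^{-1/(d+4)}$, where it equals the intrinsic rate $n^{-2/(d+4)}$.

**The number of particles.** Particles are simulated, so $N$ is chosen by the user. Both requirements on $N$ are at most $Cn^{1/3+m/(2\beta)}\log n$, provided $n\epsilon^2\ge1$ in (iii). If $n\epsilon^2<1$, part (iii) holds with no requirement. If $\epsilon^\beta\le\Delta_{\rm tan}$, the requirement in (ii) is $o(n^2)$, and it is $o(n)$ when $d<2\beta$.

Some requirement is necessary. For $\beta=4$, $d=m=11$ and $N=n$, the lower bound (3) is of order $n^{-4/13}$, which exceeds $\Delta_{\rm tan}\asymp n^{-6/19}$.

## 3 An Euler step for implicit generative modeling

One step of the particle method, with step size $s$, now runs as follows.

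- Pool and label the data and the particles.
- Compute $\widehat P_v$ for $v\in V$ and assemble $\widehat R_\phi$.
- Set $\widehat{\mathbf v}=-f''(\widehat R_\phi)\nabla\widehat R_\phi$ and apply $\widehat{\mathcal T}=\mathbf I+s\widehat{\mathbf v}$.

We suppose that $f''$ is Lipschitz on a known compact interval containing the range of $r$, and we clip its argument to that interval. Let $\mathcal T=\mathbf I+s\mathbf v$ be the exact Euler map.

**Corollary 3.1.** *Under the conditions of Theorem 2.1(iii), with the same logarithmic exception,*
$$\mathbb E\,\mathcal W_2^2(\widehat{\mathcal T}_\#\mu,\mathcal T_\#\mu)\le s^2\,\mathbb E\|\widehat{\mathbf v}-\mathbf v\|_{L^2(\mu)}^2\le C_f\,s^2\Delta_{\rm full}.$$
*For $d=m$, this holds with $\Delta_{\rm tan}$ under the conditions of part (ii).*

## 4 Related works

The closest work on deep density-ratio estimation is by Zheng, Shen, Lin and Huang [21]. They obtain rates for Bregman estimators that are optimal up to logarithms, and they also treat approximate manifolds. Xu, Yu and Huang [18] study unbounded ratios. For regression, Jiao et al. [10] treat approximate manifolds through random projections, and Nagler [13] removes the logarithms for ReLU least squares on a cube.

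The closest work on derivatives is by Holzmann and Meister [9]. Their local polynomial estimator attains the classical rates for a ratio and its derivatives, without logarithms and without smoothness of the densities. It requires the density to be bounded below on a fixed fraction of every small ball around the point of interest, and its rates involve the ambient dimension. Theorems 2.1 and 2.2 remove that requirement and show what its removal costs.

Ding et al. [2] obtain the squared gradient error $n^{-\beta/(m+4\beta)}\log^2n$ for regression networks with a gradient penalty. Liu et al. [11] estimate velocity fields by local interpolation. Regression gradients on manifolds are studied in [1, 12], and designs that vanish in a prescribed way in [6, 17].

Several of our tools are borrowed. Lemma 2.1 is the duality of optimal recovery [3], applied to a convex set of Taylor polynomials of the kind used by Fefferman [4]. Lemma 2.2 uses Yarotsky's multiplication network [19], whose derivatives were analyzed in [8]. The leave-one-out leverage argument goes back to [5]. The sublevel estimate is in the spirit of Yomdin [20], and the packing step is a standard porosity argument. The correlated perturbations behind (3) follow an idea of Robins et al. [15].

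## 5 Conclusion and future work

One ReLU network estimates a density ratio and the associated velocity field at the minimax rates near an unknown manifold, under the conditions of Theorem 2.1. The exact gradient rates when $N$ is below the stated requirements remain open, as do the two critical logarithms.

Unlike [7], we have not tracked the dependence of the constants on $m$. We make no claim about the cost of computing the weights. Corollary 3.1 concerns one step with $\mu$ fixed independently of the data. A guarantee for many steps that reuse the data would need further arguments.

## Appendix

### A.1 Local coordinates

Write coordinates as $(t,y)\in\mathbb R^d\times\mathbb R^{m-d}$. By compactness, there are finitely many smooth charts $F$ of $\mathbb R^m$, in each of which the manifold is $\{y=0\}$, such that the sets $F((1/4,3/4)^d\times\{0\})$ cover $\mathfrak M$. Let $\bar\epsilon\in[\epsilon,2\epsilon)$ be a power of two, and put
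$$\Omega=[0,1)^d\times[-\bar\epsilon,\bar\epsilon)^{m-d}.$$

Rescale $y$ by a constant and take $\epsilon_0$ small. Then each $x\in\mathfrak M_\epsilon$ equals $F(t,y)$ for some chart and some $(t,y)\in\Omega$, and its nearest point is $F(t',0)$ with $|t-t'|\le C\epsilon$. This gives the covering bound of Section 2.1.

The vectors $\partial_{t_i}F(t',0)$ form a uniformly well-conditioned basis of the range of $\Pi_x$. They differ from $\partial_{t_i}F(t,y)$ by at most $C\epsilon$. Hence, for $G=g\circ F$,
$$|\nabla g|\asymp|\nabla G|,\qquad |\Pi\nabla g|\le C(|\nabla_tG|+\epsilon|\nabla_yG|),\qquad |\nabla_tG|\le C(|\Pi\nabla g|+\epsilon|\nabla g|). \tag{4}$$

### A.2 Proof of Lemma 2.1

The set $T_v\mathcal G$ is convex, symmetric and has nonempty interior. It is compact by the Arzelà–Ascoli theorem. Choose $P_1,\dots,P_K$ in it to maximize the absolute determinant. By Cramer's rule, $|\pi_j|\le1$ on $T_v\mathcal G$, so
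$$|\pi_j(T_vg)|\le\max\{\|g\|_\beta,\sqrt n\|g\|_N\}.$$

Embed the Hölder space $C^\beta$ in $C^\beta\times\mathbb R^N$ by $g\mapsto(g,(g(Z_i))_i)$. Give the product the norm $\max\{\|g\|_\beta,\sqrt n\|z\|_N\}$. By the Hahn–Banach theorem, $\pi_j\circ T_v$ extends to a functional $(g,z)\mapsto e_j(g)+\langle w_j,z\rangle_N$ with $\|e_j\|+\|w_j\|_N/\sqrt n\le1$. This proves (2) with both constants equal to one.

Shrinking the $P_j$ slightly and perturbing, we obtain (2) with rational coefficients and weights. For a fixed rational system, the required conditions define a closed set of $Z$, again by Arzelà–Ascoli. Taking the first valid system in a fixed enumeration is therefore a measurable choice. ∎

### A.3 Proof of Lemma 2.2

Let $\mathrm{sq}_j$ be the piecewise linear interpolant of $u^2$ on $2^{-j}\mathbb Z\cap[-1,1]$. By the construction in [19, Proposition 2], it is a ReLU network of depth and size $O(j)$. The function
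$$\mathrm{sq}_j\big((u+u')/2\big)-\mathrm{sq}_j\big((u-u')/2\big)$$
maps $[-1,1]^2$ into $[-1,1]$ and is within $C2^{-j}$ of $uu'$ in $W^{1,\infty}$.

The product of $\psi_v$ with a monomial in $x-v$ has a bounded number of factors. After clipping each $x_i-v_i$ to $[-1,1]$, which does not change the product, every factor is a fixed-size ReLU network with values in $[-1,1]$ and Lipschitz constant at most $1/h$. Induction on the number of factors gives an approximation with uniform error $C2^{-j}$ and derivative error $C2^{-j}/h$.

The function $\widehat\eta$ is a linear combination of at most $C\mathcal N(h)\le Cn$ such products. Its coefficients are at most $CN$, because $|\langle w_j,\xi\rangle_N|\le2\sqrt n/\kappa$. Taking $j=\lceil C\log N\rceil$ makes the total error at most $1/N\le h^\beta$.

For $\Theta$, glue its Taylor polynomials of degree $k+1$ on $h\mathbb Z$ with hat functions. This uses at most $C/h\le C\mathcal N(h)$ terms and has $W^{1,\infty}$ error at most $Ch^{k+1}\le Ch^\beta$. Then apply the same construction. ∎

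### A.4 Proof of Proposition 2.1

Fix $v\in V$. Write $P_j=T_vg_j$ with $g_j\in\mathcal G$, and put $\zeta_j=\langle w_j,\xi\rangle_N-\pi_j(T_v\eta)$. By (1) and (2),
$$\mathbb E[\zeta_j^2\mid Z]\le4\|\eta\|_\beta^2+\frac{\|w_j\|_N^2}{N}\cdot\frac{4N}{bn}\le C.$$
Moreover,
$$\widehat P_v-\eta=\sum_j\zeta_jg_j+\sum_j\zeta_j(T_vg_j-g_j)+(T_v\eta-\eta).$$
On the support of $\psi_v$, each Taylor remainder is at most $Ch^\beta$. If $\beta>1$, its gradient is at most $Ch^{\beta-1}$.

The functions $\psi_v$, $v\in h\mathbb Z^m$, sum to one, so
$$\widehat\eta-\eta=\sum_{v\in V}\psi_v(\widehat P_v-\eta)-\sum_{v\notin V}\psi_v\eta .$$
At most $2^m$ of them are nonzero at any point, and $|\nabla\psi_v|\le C/h$. The last sum vanishes on $U$, and so does its gradient almost everywhere on $U$. Both claimed bounds follow for $\widehat\eta-\eta$. By Lemma 2.2, they also hold for $\eta_\phi-\eta$.

Finally, $|\widehat R_\phi-r|\le C|\eta_\phi-\eta|+Ch^\beta$, and almost everywhere
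$$\nabla(\widehat R_\phi-r)=\Theta'(\eta_\phi)\nabla(\eta_\phi-\eta)+\big(\Theta'(\eta_\phi)-\Theta'(\eta)\big)\nabla\eta+\nabla\big((\Theta_\phi-\Theta)\circ\eta_\phi\big).$$
Each directional component of the last term is at most $Ch^\beta$ times the same component of $\nabla\eta_\phi$ in absolute value. Therefore
$$|H\nabla(\widehat R_\phi-r)|\le C\big(|H\nabla(\eta_\phi-\eta)|+|\eta_\phi-\eta|+h^\beta\big).\qquad∎$$

### A.5 Proof of Theorem 2.1

**Proof of (i).** By Proposition 2.1, it suffices to show
$$\mathbb E\int e\,d\rho\le Ch^{2\beta}. \tag{5}$$
At most $C\mathcal N(h)$ grid cubes $Q$ meet the tube. Hence
$$\mathbb E\rho(U^c)=\sum_Q\rho(Q)(1-\rho(Q))^N\le C\mathcal N(h)/N\le Ch^{2\beta}.$$

Let $Z_0\sim\rho$ be independent of $Z$. Fix a cube $Q$ with a vertex $v$, and let $I=\{0\le i\le N:Z_i\in Q\}$. Let $B$ be the orthogonal projection matrix onto $\{(P(Z_i))_{i\in I}:P\in\mathcal P_k\}$, so that $\operatorname{tr}B\le K$. If $0\in I$, $g\in\mathcal G$ and $P=T_vg$, then
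$$P(Z_0)^2\le B_{00}\sum_{i\in I}P(Z_i)^2\le CB_{00}\big(N/n+|I|h^{2\beta}\big).$$
By exchangeability of $Z_0,\dots,Z_N$,
$$\mathbb E\Big[\mathbf 1\{0\in I\}B_{00}\big(N/n+|I|h^{2\beta}\big)\Big]\le\frac K{N+1}\mathbb E\big[N/n+|I|h^{2\beta}\big]\le K\big(1/n+\rho(Q)h^{2\beta}\big).$$
Since $|g-P|\le Ch^\beta$ on $Q$, summing over $Q$ proves (5).

**Proof of (ii) and (iii).** Put $(\sigma,\Delta)=(1,\Delta_{\rm tan})$ for (ii) and $(\sigma,\Delta)=(\epsilon,\Delta_{\rm full})$ for (iii). Work in one chart, and write $g$ and $\rho$ also for their pullbacks to $\Omega$. Members of $\mathcal G$ have Hölder norm at most $C$ there. By (A2), $\rho\le C\lambda$, where $\lambda$ is the uniform probability on $\Omega$.

Let $D$ be one of the operators $\partial_{t_i}$ or $(\epsilon/\sigma)\partial_{y_i}$, and set
$$W(x)=\sup_{g\in\mathcal G}|Dg(x)|\le C.$$
By Proposition 2.1, (4) and (5), it remains to prove
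$$\mathbb E\int_\Omega W^2d\rho\le C\Delta, \tag{6}$$
with a factor $\log n$ in the exceptional cases. If $n\sigma^2<1$, this is trivial, so assume $n\sigma^2\ge1$.

A *cell* of scale $a=2^{-j}$ is a nonempty intersection of $\Omega$ with a dyadic cube of side $a$. Such a cell has $\lambda(Q)\asymp1/\mathcal N(a)$. For $h\le a\le1$, put
$$s_a=a^{\beta-1},\qquad \ell_a=\min\{a,\sigma\},\qquad \theta_a=\Big(\frac{\mathcal N(a)}{ns_a^2\ell_a^2}\Big)^{1/3}.$$

*Step 1: reduction to $K$ functions per cell.* Fix a cell $Q$ of scale $a$ and a point $x_Q\in Q$. Let $S_g=DT_{x_Q}g$, where the Taylor polynomial is taken in the chart. It has degree at most $k-1$, and $|Dg-S_g|\le C_1s_a$ on $Q$ for all $g\in\mathcal G$.

Choose a basis of maximal determinant in the compact set $\{S_g:g\in\mathcal G\}$, within its span. This gives at most $K$ functions $g_j\in\mathcal G$ such that each $S_g$ is a combination of the $S_j=S_{g_j}$ with coefficients in $[-1,1]$. Thus, on $Q$,
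$$\max_j|S_j|-C_1s_a\le W\le K\max_j|S_j|+C_1s_a. \tag{7}$$
Fix a constant $M\ge C_1+2K(C_1+1)$ that also bounds $W$. Wherever $W>Ms_a$, some $j$ satisfies $|S_j|>2(C_1+1)s_a$.

*Step 2: where $g_j$ is small.* Write $D=c_D\partial_i$. The side of $Q$ in direction $i$ has length at least $c_D\ell_a$. On each segment in this direction, the set $\{|S_j|>2(C_1+1)s_a\}$ consists of at most $2k$ intervals. On each interval, $g_j$ is monotone with $|\partial_ig_j|>s_a/c_D$. By Fubini's theorem, for $u>0$,
$$\rho\big(Q\cap\{|S_j|>2(C_1+1)s_a,\ |g_j|\le u\}\big)\le C\lambda(Q)\frac u{s_a\ell_a}. \tag{8}$$

*Step 3: where $g_j$ is large.* Let $u_0\in[c/n,C]$ be a deterministic number, chosen in Step 5, and put $u=u_0+s_a\ell_a\theta_a$. Cover $Q$ by cubes of side $cu_0^{1/\beta}$ and round the Taylor coefficients on each cube. This gives a deterministic $u_0/4$-net $\mathcal C_Q$, in the sup norm on $Q$, of the pulled-back unit Hölder ball, with
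$$1+\log|\mathcal C_Q|\le C\big(1+\mathcal N(u_0^{1/\beta})/\mathcal N(a)\big)\log n .$$

Let $\rho_N$ be the empirical law of $Z$. Let $\Xi_Q$ be the maximum of $(\rho(E)-2\rho_N(E))_+$ over the sets $E=Q\cap\{|\tilde g|>u/2\}$ with $\tilde g\in\mathcal C_Q$. For each fixed $E$ and $z>0$, Chernoff's bound gives
$$\mathbb P\{\rho(E)-2\rho_N(E)>8z/N\}\le e^{-z}.$$
Hence $\mathbb E\Xi_Q\le8(1+\log|\mathcal C_Q|)/N$.

If $\tilde g$ approximates $g\in\mathcal G$, then $Q\cap\{|g|>u\}\subset E\subset\{|g|>u/4\}$. Since $\|g\|_N^2\le1/n$,
$$\rho(Q\cap\{|g|>u\})\le\frac{32}{nu^2}+\Xi_Q\qquad\text{for all }g\in\mathcal G .$$
Also $1/(nu^2)\le\theta_a/\mathcal N(a)$. Combining this with (8), Step 1 and $\rho(Q)\le C\lambda(Q)$, we get
$$\rho(Q\cap\{W>Ms_a\})\le C\lambda(Q)\Big(\min\{1,\theta_a\}+\frac{u_0}{s_a\ell_a}\Big)+K\Xi_Q. \tag{9}$$

Call $Q$ *active* if $Ms_a<W(x)\le2^{\beta-1}Ms_a$ for some $x\in Q$. As $a$ ranges over the dyadic numbers in $[h,1]$, these intervals cover all values of $W$ above $M(2h)^{\beta-1}$. Put $\vartheta_a=s_a^2\min\{1,\theta_a\}$. We have $\sum_as_a^2\le C$ and $\mathcal N(h)\log n/N\le Ch^{2\beta-2}$. So (9) yields
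$$\mathbb E\int W^2d\rho\le C\Big(h^{2\beta-2}+\mathbb E\sum_{Q\text{ active}}\lambda(Q)\vartheta_{a(Q)}+u_0\sum_a\frac{s_a}{\ell_a}+\frac{\mathcal N(u_0^{1/\beta})\log n}N\Big). \tag{10}$$

*Step 4: the sum over active cells.* We first check that $\vartheta_a\le C\Delta$.

If $\sigma=1$, then $s_a^2\theta_a$ is the maximum of two power functions of $a$. Its maximum on $[h,1]$ is therefore at an endpoint, where it equals $h^{2\beta-2}$ or $n^{-1/3}$. Also $\theta_a\le1$ on $[h,1]$. For $a\ge\epsilon$,
$$\vartheta_a=n^{-1/3}a^{(4\beta-6-d)/3}. \tag{11}$$

If $\sigma=\epsilon$ and $a\le\epsilon$, then $\vartheta_a$ is the same as for $\sigma=1$, and $\Delta_{\rm tan}\le C\Delta_{\rm full}$. For $a\ge\epsilon$,
$$\vartheta_a=\min\big\{a^{2\beta-2},\ (n\epsilon^2)^{-1/3}a^{(4\beta-4-d)/3}\big\}\le(n\epsilon^2)^{-\gamma}. \tag{12}$$
To see the last inequality, use $a\le1$ if $4\beta-4\ge d$. Otherwise, evaluate at the point where the two terms are equal.

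Call a cell *regular* if it is a cube or if $\beta\le2$. We claim that
$$\sum_{Q\text{ active and regular}}\lambda(Q)\le C. \tag{13}$$
Let $Q$ be such a cell, of scale $a$. By Step 1, $\sup_Q|S_j|>2(C_1+1)s_a$ for some $j$. For a constant $j_0$, there is a subcell $Q'$ of scale $2^{-j_0}a$ on which $|S_j|\ge\frac12\sup_Q|S_j|$. If $\beta\le2$, this holds because $S_j$ is constant. On a cube, it follows from $\sup_Q|\nabla S_j|\le Ca^{-1}\sup_Q|S_j|$. By (7), $W>s_a$ on $Q'$. Also $\lambda(Q')\ge2^{-mj_0}\lambda(Q)$.

An active cell of scale $a'\le2^{-j_0}a$ that meets $Q'$ is contained in $Q'$. It must then satisfy $2^{\beta-1}Ms_{a'}>s_a$, so $a'\ge ca$. Thus two of the subcells $Q'$ can overlap only if their scales are comparable. Those of equal scale are disjoint. The subcells therefore have bounded overlap, which proves (13).

Regular cells thus contribute at most $C\Delta$ to (10). Other cells occur only when $\beta>2$, $d<m$ and $a>\epsilon$, and they contribute at most $\sum_{a>\epsilon}\vartheta_a$. By (11) and (12), this sum consists of at most two geometric series. It is at most $C\Delta$ unless the relevant exponent vanishes, in which case it is at most $C\Delta\log n$. These are the two stated exceptions.

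*Step 5: the choice of $u_0$.* We have
$$\sum_a s_a/\ell_a\le C/\sigma+\sum_aa^{\beta-2}.$$
The last sum is at most $C$ if $\beta>2$, and at most $Ch^{\beta-2}\log n$ if $\beta\le2$. Choose
$$u_0=\begin{cases}\sigma\Delta,&\beta>2,\\ h^\beta/\log n,&\beta\le2,\ \sigma=1,\\ \min\{\epsilon\Delta,\ h^\beta/\log n\},&\beta\le2,\ \sigma=\epsilon.\end{cases}$$
These values lie in $[c/n,C]$, since $\sigma\Delta\ge cn^{-1/2}$ and $h^\beta\ge n^{-1/2}$. In each case, the third term of (10) is at most $C\Delta$.

If $u_0=\sigma\Delta$, the fourth term is at most $\Delta$ by the hypothesis on $N$. If $u_0=h^\beta/\log n$, it is at most
$$\mathcal N(h)(\log n)^{m+1}/n=h^{2\beta}(\log n)^{m+1}\le Ch^{2\beta-2}.$$
This proves (6). ∎

### A.6 Proof of Theorem 2.2

Choose a chart $F$ around a relative interior point of $\mathfrak M$. Scale it so that it is defined near $[-4,4]^m$, maps $[-4,4]^d\times\{0\}$ into $\mathfrak M$, and has Lipschitz constant at most $m^{-1/2}$. With $\mathcal Y=[-\epsilon,\epsilon]^{m-d}$, it maps $[-4,4]^d\times\mathcal Y$ into $\mathfrak M_\epsilon$. Let $\lambda$ now be the uniform probability on $\Omega_0=[-1,1]^d\times\mathcal Y$. The inequalities (4) hold on $\Omega_0$.

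Every perturbation below is multiplied by a fixed smooth cutoff that equals one on $[-1,1]^m$ and is supported in $(-2,2)^m$. We specify $\mu$ on $\Omega_0$ and spread its remaining mass uniformly on $[2,3]^d\times\mathcal Y$.

**Bounds with known $\mu$.** On $\Omega_0$, let $\mu=\frac12\lambda|_S$ for a set $S$. Suppose that $\varphi_1,\dots,\varphi_J$ have disjoint supports and satisfy
$$\int\varphi_j\,d\mu=0,\qquad n\int\varphi_j^2\,d\mu\le C,\qquad \Big\|\sum_j\tau_j\varphi_j\Big\|_\beta\le C\quad\text{for all }\tau\in\{0,1\}^J. \tag{14}$$
For a small constant $c_0$, put $u_\tau=c_0\sum_j\tau_j\varphi_j$, $\nu_\tau=(1+u_\tau)\mu$ and $r_\tau=1/(1+u_\tau)$. These satisfy (A1), (A2) and $\nu_\tau\ge\mu/2$.

If $\tau$ and $\tau'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of all observations is at most $Cc_0^2\le1/2$. On the support of $\varphi_j$, the ratio is either $1$ or $1/(1+c_0\varphi_j)$. Assouad's lemma [16, Section 2.7] therefore bounds the three risks below by constant multiples of
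$$\sum_j\|\varphi_j\|_{L^2(\mu)}^2,\qquad \sum_j\|\Pi\nabla\varphi_j\|_{L^2(\mu)}^2,\qquad \sum_j\|\nabla\varphi_j\|_{L^2(\mu)}^2 .$$
By (4), for small $\epsilon_0$, the last two sums are comparable whenever $\|\nabla\varphi_j\|_{L^2(\mu)}\le C\|\nabla_t\varphi_j\|_{L^2(\mu)}$. This is the case in (a) and (b) below.

(a) Take $S=\Omega_0$. Use $J\asymp\mathcal N(h)$ disjoint copies of a fixed smooth mean-zero bump, scaled to width $h$ and height $h^\beta$. The bump is a function of $t$ if $\epsilon\le h$, and of $(t,y)$ otherwise. Condition (14) follows from $nh^{2\beta}=\mathcal N(h)$. We obtain $ch^{2\beta}$ for the ratio and $ch^{2\beta-2}$ for both gradients.

(b) Take $\theta=n^{-1/3}$, $S=\{|t_1|\le\theta\}$, $J=1$ and $\varphi_1=t_1$. Then $n\int\varphi_1^2d\mu\le n\theta^3=1$. We obtain $cn^{-1/3}$ for the tangential gradient.

(c) For $d<m$, take $\theta=(1+n\epsilon^2)^{-1/3}$, $S=\{|y_1|\le\theta\epsilon\}$, $J=1$ and $\varphi_1=y_1$. Then $n\int\varphi_1^2d\mu\le n\epsilon^2\theta^3\le1$. We obtain $c\theta$ for the full gradient.

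(d) For $d<m$, put $a=(1+n\epsilon^2)^{-1/(2\beta-2+d)}$. We show that the risk for the full gradient is at least $ca^{2\beta-2}$. If $a<\epsilon$, then $na^{2\beta+d}\le1$, so $a\le h$ and (a) suffices.

If $a\ge\epsilon$, fix a smooth $\Phi$ with compact support in $(0,1)^d\times(-2,2)^{m-d}$ such that $\Phi(t,y)=y_1\varphi(t)$ for $|y|_\infty\le1$, with $\varphi\ne0$. Take $S=\Omega_0$ and $J\asymp a^{-d}$ disjoint translates in $t$ of $a^\beta\Phi(\cdot/a)$. Then
$$n\int\varphi_j^2d\mu\le Cn\epsilon^2a^{2\beta-2+d}\le C,\qquad \sum_j\|\partial_{y_1}\varphi_j\|_{L^2(\mu)}^2\ge ca^{2\beta-2}.$$

Together, (a)–(d) prove the bounds with known $\mu$.

**Proof of (3).** Write $t=(t_1,z)$. Put $\delta=(nN)^{-1/(4\beta+d-1)}$ and $\theta=\delta^\beta$. Take $J\asymp\delta^{1-d}$ disjoint cubes of side $\delta$ in $[-1,1]^{d-1}$. In cube $j$, place a rescaled copy $\varphi_j(z)$ of a fixed smooth bump that equals $+1$ and $-1$ on two subcubes of equal volume. Let the block $B_j\subset\Omega_0$ be the set where $|t_1|\le\theta$ and $z$ lies in these two subcubes.

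For $\tau\in\{-1,1\}^J$, put $w_\tau=\sum_j\tau_j\varphi_j$. Define
$$d\mu_\tau=\frac12\Big(1-\frac{w_\tau t_1}{2\theta}\Big)\mathbf 1_{\cup_jB_j}\,d\lambda\quad\text{on }\Omega_0,\qquad u_\tau=c_0(t_1+2\theta w_\tau).$$
Then $\|u_\tau\|_\beta\le Cc_0$, and $|u_\tau|\le3c_0\theta$ on the blocks. Since $w_\tau^2=1$ there,
$$u_\tau\,d\mu_\tau=\frac{c_0}2\,w_\tau\Big(2\theta-\frac{t_1^2}{2\theta}\Big)d\lambda. \tag{15}$$
This has integral zero on each block $B_j$, and it averages to zero over $\tau_j$.

Draw $\tau$ uniformly, and compare the hypotheses
$$H_0:\ (\nu,\mu)=(\mu_\tau,\mu_\tau),\qquad H_1:\ (\nu,\mu)=((1+u_\tau)\mu_\tau,\mu_\tau).$$
All these pairs satisfy (A1) and (A2). Every block has the same mass $\varpi\asymp\theta\delta^{d-1}$ under all the measures involved.

Condition on which block, if any, contains each observation. This allocation has the same law under both hypotheses and is independent of $\tau$. Given the allocation, different blocks are independent. Suppose that $B_j$ contains $n_j$ data points and $N_j$ particles.

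If $n_j+N_j\le1$, the two conditional laws on $B_j$ agree by (15). Otherwise, convexity bounds their Kullback–Leibler divergence by $9c_0^2\theta^2n_j$. We also have
$$\mathbb E[n_j\mathbf 1\{n_j+N_j\ge2\}]\le\mathbb E[n_j(n_j+N_j-1)]\le2nN\varpi^2.$$
The total divergence is therefore at most $Cc_0^2nN\theta^4\delta^{d-1}=Cc_0^2$. For small $c_0$, Pinsker's inequality shows that every test has average error probability at least $1/4$.

Let $\lambda_B$ be the restriction of $\lambda$ to the blocks. Every $\nu$ above dominates $\lambda_B/8$. Under $H_0$, $\nabla r=0$. Under $H_1$, we have $\partial_{t_1}u_\tau=c_0$ and $\nabla_yu_\tau=0$ on the blocks, so (4) gives $\|\Pi\nabla r\|_{L^2(\lambda_B)}^2\ge c\theta$ for every $\tau$.

Given an estimator of $\Pi\nabla r$, reject $H_0$ when its squared $L^2(\lambda_B)$ norm exceeds $c\theta/4$. Whenever this test errs, the estimator has loss at least $c\theta/32$. This proves (3). ∎

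### A.7 Proof of Corollary 3.1

For the first inequality, couple the two laws by applying both maps to the same point drawn from $\mu$. For the second, use
$$|\widehat{\mathbf v}-\mathbf v|\le C_f\big(|\nabla(\widehat R_\phi-r)|+|\widehat R_\phi-r|\big),$$
together with $\mu\le L\nu$ and Theorem 2.1. ∎

## References

[1] A. Aswani, P. Bickel and C. Tomlin. Regression on manifolds: estimation of the exterior derivative. *Ann. Statist.* 39, 2011.

[2] Z. Ding, C. Duan, Y. Jiao and J. Z. Yang. Semi-supervised deep Sobolev regression: estimation and variable selection by ReQU neural network. arXiv:2401.04535.

[3] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.

[4] C. Fefferman. A sharp form of Whitney's extension theorem. *Ann. of Math.* 161, 2005.

[5] J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64, 2002.

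[6] S. Gaïffas. Convergence rates for pointwise curve estimation with a degenerate design. arXiv:math/0410354.

[7] Y. Gao, J. Huang, Y. Jiao and J. Liu. Learning implicit generative models with theoretical guarantees. arXiv:2002.02862. Updated, with X. Lu and Z. Yang, as arXiv:2012.06094.

[8] I. Gühring, G. Kutyniok and P. Petersen. Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. *Anal. Appl.* 18, 2020.

[9] H. Holzmann and A. Meister. Local polynomial density ratio estimation. arXiv:2609.38412.

[10] Y. Jiao, G. Shen, Y. Lin and J. Huang. Deep nonparametric regression on approximate manifolds: nonasymptotic error bounds with polynomial prefactors. *Ann. Statist.* 51, 2023.

[11] S. Liu, J. Yu, J. Simons, M. Yi and M. Beaumont. Minimizing $f$-divergences by interpolating velocity fields. arXiv:2305.15577.

[12] S. Mukherjee, Q. Wu and D.-X. Zhou. Learning gradients on manifolds. *Bernoulli* 16, 2010.

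[13] T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

[14] J. Qin. Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika* 85, 1998.

[15] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.* 3, 2009.

[16] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] P. Xiang, L. Zhou and Y. Yang. Synergistic learning in domain adaptation with a known link: a minimax understanding. arXiv:2610.15576.

[18] S. Xu, Z. Yu and J. Huang. Estimating unbounded density ratios: applications in error control under covariate shift. arXiv:2504.01031.

[19] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[20] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

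[21] S. Zheng, G. Shen, Y. Lin and J. Huang. Error analysis for deep ReLU feedforward density-ratio estimation with Bregman divergence. *J. Mach. Learn. Res.* 27(15), 2026.
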